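# The Price of Bandit Feedback in Adversarial MDPs with Unknown Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

In tabular episodic MDPs with unknown transition and adversarial losses, bandit feedback is no harder than full information. We determine how much of this survives for an arbitrary class of environments, when the losses are linear in $d$ features and the adversary is adaptive. We give an efficient reduction that turns any full-information algorithm with $O(\sqrt T)$ regret into a bandit algorithm with $\mathrm{poly}(d,\ln T)\,T^{7/12}$ regret, and we prove that no algorithm can improve the exponent $7/12$. The hard class has $d=3$, and any two of adversarial losses, bandit feedback and unknown transition still allow $\tilde O(\sqrt T)$ regret on it. If $O(\sqrt T)$ regret is available only for a fixed known loss, the optimal exponent is $5/8$.

## 1 Introduction

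An agent in an episodic Markov decision process (MDP) may face three difficulties at once: an unknown transition function, adversarial losses, and bandit feedback. Jin et al. (2020) showed that in tabular MDPs the third can be absorbed by the first two. Against an adaptive adversary, their bandit algorithm matches the $\tilde O(\sqrt T)$ full-information bound of Rosenberg and Mansour (2019).

When the transition is known, there is a general reason for such a result. The problem is a linear bandit, so the restricted feedback costs only a polynomial factor in the dimension $d$ of the losses. One might expect the same for every class of unknown transitions.

We show that this is false, and we find the rate that holds instead. The results are summarized below, ignoring factors polynomial in $d$ and $\ln T$.

| $\sqrt T$ regret is achievable for | Regret with all three difficulties | Lower bound |
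|---|---|---|
| adversarial losses, full information | $T^{7/12}$ | $T^{7/12}$ |
| a fixed known loss | $T^{5/8}$ | $T^{5/8}$, even with full information |

The upper bounds (Theorem 3) hold with high probability. They use the given algorithm as a black box, assume nothing about the dynamics, and need only the total loss of each episode.

The lower bounds (Theorem 9) apply to all algorithms. The $T^{7/12}$ instance has losses that are linear in features of the unknown transition. If the features are known functions of the trajectory, we still obtain a separation, at $T^{9/16}$.

We also show that nothing is lost in $T$ when the fixed-loss algorithm rarely switches policy. This explains why the phenomenon is absent from tabular and linear MDPs.

The obstacle is that a learner must try policies whose occupancy it does not know. An adversary that knows the transition can correlate its losses with exactly these policies, while keeping the losses mean-zero from the learner's viewpoint. Doing so leaks information, but the leak is slower under bandit feedback.

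Our key algorithmic idea is to let the full-information algorithm insure its own exploration. We add a regularized estimate of the adversary's loss to its objective. If this addition distorts the exploration, the learner has gained enough to cancel all its regret and can restart. Roughly, $m$ exploratory episodes then cost $mT^{-1/4}$ and leave an error of $T/\sqrt m$, which balance at $T^{7/12}$.

### 1.1 Related Work

**Known transition.** Linear bandits admit $\mathrm{poly}(d)\sqrt T$ regret up to logarithms (Dani et al., 2007), also efficiently and against adaptive adversaries (Lee et al., 2020).

**Unknown tabular transition.** Li and Tsuchiya (2026) and Zhang (2026) closed the gap in the number of states left by Jin et al. (2020). The bandit and full-information minimax rates agree up to logarithms.

**Larger classes.** For linear MDPs with bandit feedback, $\sqrt T$ regret was obtained by Liu et al. (2024a), and efficiently by Liu et al. (2026). For low-rank MDPs, Liu et al. (2024b) obtain $T^{2/3}$. Foster et al. (2022) and Liu et al. (2025) give general bounds through decision-estimation coefficients. We know of no earlier separation, in the exponent of $T$, between the two feedback models for linear losses of constant dimension.

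**Borrowed ideas.** The closest algorithm is that of Liu et al. (2026), which builds on Ito et al. (2019). It keeps an outer approximation of the occupancy set and, for a few target points, finds either a policy or a cut. We use this scheme. Their implementation is specific to linear MDPs and reuses past data, whereas ours must pay for new episodes.

Our simplex update adapts Yamnitsky and Levin (1982). Absorbing estimation error by a linear correction in a lifted space follows Lee et al. (2020). We also use coin betting (Orabona and Pál, 2016). The adversary in our lower bounds is modeled on the informed trader of Kyle (1985).

## 2 Problem Formulation

The learner faces an unknown environment $P$ from a class $\mathcal P$. Executing a policy $\pi$ produces a trajectory and a feature vector $\phi\in[-1,1]^d$, whose joint law depends only on $(P,\pi)$. Mixtures of policies are policies. The *occupancy* of $\pi$ is $q^{P,\pi}=\mathbb E[\phi]$, and $K$ is the convex set of all occupancies in $P$.

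From the trajectory, the learner can compute some $\hat\phi\in[-1,1]^d$ with mean $q^{P,\pi}$. Features are *observed* if $\hat\phi=\phi$. This covers tabular MDPs, where $\phi$ indicates the visited state-action pairs, as well as linear MDPs and POMDPs with losses on observations.

An example of unobserved features is $\phi=\mathbb E[\varphi(x')\mid x,a]$ with $\hat\phi=\varphi(x')$, for a transition $(x,a,x')$ and a known map $\varphi$. The loss is then linear in features of the unknown transition, as in low-rank MDPs.

> **Protocol.** In each episode $t=1,\dots,T$:
> 1. The adversary, knowing $P$ and all earlier episodes, picks $\ell_t\in\mathbb R^d$ with $\|\ell_t\|_1\le1$. Simultaneously the learner picks $\pi_t$.
> 2. The learner executes $\pi_t$ and sees the trajectory and $Y_t=\langle\ell_t,\phi_t\rangle$.

With $q_t=q^{P,\pi_t}$, the regret is
$$R_T=\sup_{q\in K}\sum_{t=1}^T\langle \ell_t,q_t-q\rangle .$$

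**Base learners.** A *full-information $C$-learner* sees the trajectory and $\ell_t$, in place of $Y_t$. For every given horizon $m\le T$, every $P\in\mathcal P$ and every adversary, it ensures $R_m\le C\sqrt m$ with probability at least $1-T^{-3}$. A *fixed-loss $C$-learner* has this guarantee only when all $\ell_t$ equal one vector announced in advance.

We assume $1\le C\le\sqrt T$ and consider three cases, each with a rate $B\ge C\sqrt T$:

- **(a)** a full-information $C$-learner, with $B=C^{5/6}T^{7/12}$;
- **(b)** a fixed-loss $C$-learner, with $B=C^{3/4}T^{5/8}$;
- **(c)** a fixed-loss $C$-learner that always switches policy fewer than $S$ times, with $B=C\sqrt{ST}$.

**Notation.** We add a coordinate $0$, equal to $1$, to all features and occupancies, and put $D=d+1$. Vectors act as linear functions, $h(q)=\langle h,q\rangle$, so the basis vector $e_0$ equals $1$ on $K$. A set in a subscript denotes a sum, as in $\ell_I=\sum_{t\in I}\ell_t$. Let
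$$\Lambda=\lceil10\ln 2T\rceil,\quad r=\tfrac1{32D},\quad \gamma=r^3,\quad U=256D^3\Lambda,\quad N=3D^3\Lambda,\quad J=4U\Lambda N,$$
and let $s=(D\Lambda)^{c_0}B$ for a large universal constant $c_0$.

We write $x\lesssim y$ if $x\le (D\Lambda)^{O(1)}y$ with an exponent independent of $c_0$, and $x\asymp y$ if also $y\lesssim x$. Thus any quantity that is $\lesssim B/s$ can be made smaller than any fixed power of $1/(D\Lambda)$ by the choice of $c_0$. We use this finitely many times. We may assume $Js\le T$, since otherwise $R_T\le2T\lesssim s$.

## 3 Algorithm

The algorithm has four components: a confidence set for $K$, a bandit routine on $D$ policies, a search that finds these policies using the base learner, and a schedule for that search. Time is divided into *phases*, phases into *epochs*, and epochs into *windows*.

### 3.1 Confidence Sets

Call $g$ *valid* if $g(q)\ge\|g\|_1/(8T)$ for all $q\in K$. Nonnegative combinations of valid vectors are valid. The confidence set is described by a *frame*, which is a basis $g_1,\dots,g_D$ of valid vectors. We write $f=\sum_i g_i$. Up to an additive allowance, $f(q)$ will be a lower bound on the learner's lead over $q$.

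The *targets* $z_1,\dots,z_D$ are defined by $g_k(z_i)=1-\frac12\mathbb I\{k=i\}$, so $f(z_i)=D-\frac12$. Let $Z$ be the matrix with rows $z_i$.

**Lemma 1.** *For all $h\in\mathbb R^D$ and $q\in K$, we have $|h(q)|\le5\|Zh\|_\infty f(q)$.*

A *cut* is a nonzero valid $v$ with $v(z_i)\le0$ for some $i$.

The operation $\mathrm{Update}(h,v)$ takes $h=\sum_i\delta_ig_i$ with $Zh\in[0,2r]^D$, and $v=\sum_ic_ig_i$, which is either zero or a cut rescaled so that $\sum_i|c_i|=2r$. With $j\in\arg\max_ic_i$, it sets
$$g_i\leftarrow(1+\delta_i-c_i)\,g_i+\mathbb I\{i=j\}\,v .$$

**Lemma 2.** *Update produces a frame and replaces $f$ by $f+h$. It increases $\ln|\det(g_1,\dots,g_D)|$ by at least $\|Zh\|_1/(2D)+\mathbb I\{v\neq0\}/(128D^2)$.*

Both lemmas are proved in Appendix A.

### 3.2 Epochs

A phase starts with the frame $g_k=2e_0+e_k$ for $1\le k\le d$ and $g_D=e_0$. Each epoch has three steps.

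**Prepare.** Repeat the following until no update is made.

- If some $v=2e_0\pm e_k$ is a cut, call $\mathrm{Update}(0,v)$.
- Otherwise every $e_0(z_i)$ is positive. Put $s_i=1/e_0(z_i)$. If $\min_is_i<s$, call $\mathrm{Update}(r(\min_is_i)e_0,\,0)$.

Afterwards $s_i\ge s$, and $b_i=s_iz_i$ satisfies $e_0(b_i)=1$ and $\|b_i\|_\infty\le2$.

**Play.** The windows have lengths $1,2,4,\dots$. Each window has $D$ policies called *arms*. In episode $t$, arm $i$ has occupancy $q_{t,i}$, meant to approximate $b_i$. The first window uses arbitrary arms, and each window searches for the arms of the next.

Let $a_t\in\mathbb R^D$ be the sum, over the current epoch up to episode $t$, of the estimates $X_t$ defined below. The *reference policy* mixes the arms with weights proportional to $\exp(-\eta a_{t-1,i})/s_i$, where $\eta=\frac{s}{4D}\sqrt{\Lambda/T}$. Its occupancy is $y_t$. In episode $t$ the learner does one of the following:

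- with probability $s/(4Ds_i)$, it *probes* arm $i$;
- with probability $p_t\le\frac14$, it executes the base learner's pending proposal;
- with probability $\nu_{t,i}/s_i$, at most $\frac14$ in total, it plays arm $i$ as a *bet*;
- with the remaining probability $\rho_t\ge\frac14$, it plays the reference policy.

The values $p_t$ and $\nu_{t,i}$ are zero unless set in Section 3.4. The estimate is
$$X_{t,i}=Y_t\Big(\frac{4D}{s}\,\mathbb I\{\text{probe }i\}-\frac{1}{\rho_ts_i}\,\mathbb I\{\text{reference}\}\Big).$$
Play stops when $\max_ia_{t,i}\ge r$, when the search reports a cut or a *windfall*, or when $t=T$.

**Close.** Let $E$ be the epoch's set of episodes. Find by linear programming a vector $h$ with
$$Zh\ge0,\qquad \|Zh-X_E\|_\infty\le3\gamma,\qquad\|h\|_1\le2|E|+2\gamma\|f\|_1. \tag{1}$$
Call $\mathrm{Update}(h,v)$, where $v$ is the reported cut or zero. Then multiply every $g_i$ by $1-40\gamma$. After a windfall, start a new phase.

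If an instruction cannot be carried out, or a phase needs more than $U$ updates, the learner plays arbitrarily from then on. We show that with high probability this never happens.

### 3.3 Searching for the Arms

In a window of length $n\le T$, the targets are handled one after another. Fix one, write $b=b_i$ and $\sigma=s_i$, and put
$$\alpha=\frac{\gamma\sigma}{48\Lambda n},\qquad\beta=\frac{\gamma}{48\Lambda DT},\qquad w=\alpha e_0+\beta f .$$
We want a policy whose occupancy is within $12\alpha$ of $b$ in $\|\cdot\|_\infty$. If $\alpha\ge\frac14$, any policy will do. Otherwise put
$$m=\big\lceil\Lambda(108JC/\alpha)^2\big\rceil,\qquad\xi=3C\sqrt{m\Lambda},\qquad M=12\xi,\qquad F=3JM/\beta .$$

**Runs.** A *run* in direction $u$, where $\|u\|_1\le1$, starts a fresh base learner with horizon $m$. Its $j$-th proposal has occupancy $\bar q_j$, is executed once, and yields $\hat\phi_j$. The base learner is given the loss $(u+w+\psi_j)/3$, without the constant coordinate. The *hedge* $\psi_j$ is defined in Section 3.4 and is zero in cases (b) and (c). Let
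$$\Phi_j=\sum_{k\le j}\hat\phi_k,\qquad\Psi_j=\sum_{k\le j}\psi_k(\hat\phi_k).$$
The run stops at the first $j$ with $w(\Phi_j)\ge2JM$, or $\Psi_j\ge M$, or $\Psi_j\le-JM$. It reports:

1. a *windfall*, if $\Psi_j\le-JM$;
2. otherwise the *witness* $\Phi_j$, if $u(\Phi_j)<-\xi$;
3. otherwise the cut $v=j(u+w)+\frac M4\big(f/f(b)-e_0\big)$.

**Choosing directions.** We take $3D^2\Lambda$ steps of the central-cut ellipsoid method, starting from the Euclidean unit ball. If the center $u$ violates $\|u\|_1\le1$ or $u(b)\le-2\alpha$, we use that constraint. Otherwise we make a run in direction $u$. A witness $\Phi$ supplies the violated constraint $u(\Phi)\ge-\xi$. Any other report ends the epoch.

With the collected witnesses $\Phi^{(k)}$, we then solve
$$\min_{x\ge0}\ \Big\|\sum_kx_k\Phi^{(k)}-b\Big\|_\infty+\xi\sum_kx_k. \tag{2}$$
The new arm is the mixture that gives each proposal of run $k$ a weight proportional to $x_k$, or any policy if $x=0$. A window contains at most $N$ runs.

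### 3.4 Schedules and Loss Estimators

Proposals are handled consecutively. Each is kept private and is executed with a fixed probability per episode, called its *rate*. The episodes during which it is pending, including the one that executes it, form its *block*. In cases (a) and (b) the rate is $p=2\Lambda Nm/n$, and we put $W=2\Lambda/p$.

**Case (a): hedging.** Put $\lambda=M/s$, $\mu=s/(100\Lambda F)$ and $Q=(Z^\top Z+\mu^2I)^{-1}Z^\top$. For the $j$-th block $I_j$ of the run, set
$$\psi_j=\lambda p\,QX_{I_j}.$$
Thus $\psi_j$ is a scaled ridge estimate of the adversary's recent loss. We replace it by zero if $\|\psi_j\|_1>1$.

**Case (b): betting.** Put $\kappa=rs/(\Lambda\sqrt W)$. At the start of each block, create two gamblers for each arm $i$, with wealth $V_i^\pm=1/T$. After episode $t$, multiply $V^\pm_i$ by $1\pm\kappa X_{t,i}$. A gambler whose wealth reaches $4\Lambda$ *wins* and stops betting. Set
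$$\nu_{t,i}=4rs-\kappa(V_i^+-V_i^-),$$
using the wealth before episode $t$ and omitting winners. Then $\nu_{t,i}\in[0,8rs]$, so the bets have total probability at most $\frac14$.

**Case (c): doubling rates.** In a maximal stretch of identical proposals, the $l$-th has rate $2^{\lfloor\log_2l\rfloor}\cdot2\Lambda^2NS/n$.

From the definitions,
$$m\asymp\frac{C^2n^2}{\sigma^2},\quad M\asymp\frac{C^2n}{\sigma},\quad F\asymp\frac{C^2nT}{\sigma},\quad p\asymp\frac{C^2n}{\sigma^2},\quad\lambda\asymp\frac{C^2n}{\sigma s},\quad\mu\asymp\frac{s\sigma}{C^2nT}. \tag{3}$$
Since $n\le T$ and $\sigma\ge s$, every rate is $\lesssim B^2/s^2$, hence at most $\frac14$. In particular $m\le T$.

Apart from the base learner, the algorithm performs polynomially many matrix operations and solves polynomially many linear programs of polynomial size.

## 4 Analysis

**Theorem 3.** *In each of the cases (a), (b) and (c), for every $P\in\mathcal P$ and every adaptive adversary, with probability at least $1-1/T$,*
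$$R_T\le\mathrm{poly}(d,\ln T)\cdot B .$$

Let $\mathbb E_t$ condition on the past, the pending proposal and $\ell_t$. Put $\tilde\ell_t=\ell_t-\ell_t(y_t)e_0$, so $\|\tilde\ell_t\|_1\le2$. Then
$$|X_{t,i}|\le4D/s,\qquad \mathbb E_tX_{t,i}=\tilde\ell_t(q_{t,i})/s_i .$$
Write $\zeta_t=X_t-\mathbb E_tX_t$. Define the *charge* of a block $I$ with rate $p$ and proposal $\bar q$ to be $p\,\tilde\ell_I(\bar q)$.

By Azuma's inequality (★), replacing each $\ell_t(q_t)$ by $\mathbb E_t\ell_t(q_t)$ changes the regret by at most $\sqrt{2T\Lambda}$. What remains is at most the sum over phases of
$$\underbrace{\sup_{q\in K}\sum_t\ell_t(y_t-q)}_{\text{Ref}}+\underbrace{\frac s{4D}\sum_{t,i}\mathbb E_tX_{t,i}}_{\text{Probe}}+\underbrace{\sum_{\text{blocks}}\text{charge}}_{\text{Explore}}+\underbrace{\sum_{t,i}\nu_{t,i}\mathbb E_tX_{t,i}}_{\text{Bet}} .$$

We work on the following event, which has probability at least $1-1/T$ (Appendix B.1).

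- **(E1)** $\|\zeta_I\|_\infty\le(4D/s)\sqrt{2\Lambda|I|}$ for every interval $I$.
- **(E2)** $a_{t,i}\ge-\gamma$ for all $t$ and $i$.
- **(E3)** No proposal of rate $p$ is still pending after $\lfloor2\Lambda/p\rfloor$ episodes.
- **(E4)** In every run and for all $j$, we have $\|\Phi_j-\sum_{k\le j}\bar q_k\|_\infty\le\xi$ and $|\Psi_j-\sum_{k\le j}\psi_k(\bar q_k)|\le\xi$. When a run stops, the base learner's regret for the losses $u+w+\psi_k$ is at most $\xi$.
- **(E5)** The three applications of Azuma's inequality marked (★) hold.

Lemmas 4–7 are proved together by induction over time. The hypothesis is that, so far, the $g_i$ form a frame, $\|f\|_1\le4T$, and in every window of length $n$,
$$\|q_{t,i}-b_i\|_\infty\le\frac{\gamma s_i}{2\Lambda n}. \tag{4}$$
For $n=1$, (4) holds because its left side is at most $3$. Lemma 6 extends it to the next window, and Lemma 7 extends the other two properties to the next epoch.

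**Lemma 4.** *In a window of length $n$, we have $X_t=Z\tilde\ell_t+\epsilon_t+\zeta_t$ with $\|\epsilon_t\|_\infty\le\gamma/(2\Lambda n)$. Every prefix $I$ of an epoch satisfies $\|X_I-Z\tilde\ell_I\|_\infty\le\gamma$. Every interval $I$ inside an epoch satisfies $\|X_I\|_\infty\le2r$ and $\|Z\tilde\ell_I\|_\infty\le2r$.*

*Proof.* We have $\epsilon_{t,i}=\ell_t(q_{t,i}-b_i)/s_i$, so (4) gives the first claim. An epoch has at most $\Lambda$ windows, so $\|\epsilon_I\|_\infty\le\gamma/2$. By (E1), $\|\zeta_I\|_\infty\le\gamma/2$. This gives the second claim. By (E2) and the stopping rule, $a_{t,i}\in[-\gamma,r+\gamma]$. The last claim follows since $r+4\gamma\le2r$. ∎

We record some facts about a run. We have $\|w\|_1\le1$, $w(b)\le2\alpha$, and $w\ge\max\{\alpha,\beta f\}$ on $K$. Since $\alpha m\ge3JM$, (E4) forces the run to stop by step $m$. Before its latest proposal, $w(\Phi)<2JM$. Hence $\sum_jw(\bar q_j)\le2JM+\xi+1\le3JM$, and
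$$\sum_jf(\bar q_j)\le F, \tag{5}$$
where the sums include a pending proposal.

The next lemma is the key step. It shows that the hedge is bounded, hardly affects any fixed comparator, and tracks the true cost of exploration.

**Lemma 5.** *In case (a), every run satisfies the following.*

1. *No $\psi_j$ is replaced by zero.*
2. *For all $j$ and $q\in K$, we have $\sum_{k\le j}\psi_k(q)\le\frac M4f(q)/f(b)$.*
3. *The total charge of the run is at most $2s$. It is at most $-(J-\frac12)s$ if the run reports a windfall.*

*Proof.* The singular value decomposition of $Z$ gives, in spectral norm,
$$\|Q\|\le\tfrac1{2\mu},\qquad\|QZ\|\le1,\qquad\|ZQ\|\le1,\qquad\|Z-ZQZ\|\le\tfrac\mu2 .$$

*Part 1.* Split $X_{I_j}$ into the three terms of Lemma 4. Using $|I_j|\le W$, (E1) and (3),
$$\|\lambda pQX_{I_j}\|_1\lesssim\lambda+\frac{\lambda}{n\mu}+\frac{\lambda\sqrt p}{s\mu}\lesssim\frac{C^2T}{s^2}+\frac{C^4T^2}{s^4}+\frac{C^5T^{7/2}}{s^6}. \tag{6}$$
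The last term equals $(B/s)^6$, which is what determines the exponent $7/12$. Each term is at most $B/s$, so the left side is at most $1$.

*Part 2.* The first $j$ blocks form an interval $I$, and $\sum_{k\le j}\psi_k=\lambda pQX_I$. By Lemma 4, $\|ZQX_I\|_\infty\le2r\sqrt D$. Lemma 1 then gives $\sum_{k\le j}\psi_k(q)\le\lambda pf(q)$. By (3), $pf(b)/s\lesssim C^2T/s^2$. Hence $pf(b)\le s/4$, that is, $\lambda p\le M/(4f(b))$.

*Part 3.* Let $G$ be the total charge of the completed blocks, and let $\bar q(t)$ be the proposal pending in episode $t$. Summing over these blocks,
$$\lambda G-\sum_j\psi_j(\bar q_j)=\lambda p\sum_t\big[(\tilde\ell_t-QZ\tilde\ell_t)-Q\epsilon_t-Q\zeta_t\big](\bar q(t)).$$
By Lemma 1, the first two terms in the bracket contribute at most $5(\mu+\sqrt D/n)f(\bar q(t))$ in absolute value. By (E3) and (5), their total contribution is at most
$$10\lambda\Lambda F\big(\mu+\sqrt D/n\big)\le\lambda s/5=M/5 .$$
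Here we used the definition of $\mu$ and $F/(ns)\lesssim C^2T/s^2$.

The third term is a martingale with at most $mW$ increments, each $\lesssim\lambda p/(s\mu)$. By Azuma's inequality (★), its size is $\lesssim\sqrt m\,\lambda\sqrt p/(s\mu)$, which is at most $\xi$ by the estimate in (6). With (E4), the current value of $\Psi$ therefore satisfies
$$|\lambda G-\Psi|\le M/5+2\xi\le M/2 .$$
We always have $\Psi\le M+1$, and an unfinished block has charge at most $2pW=4\Lambda$. Since $\lambda=M/s$, the total charge is at most $2s$. At a windfall there is no unfinished block and $\Psi\le-JM$, so $G\le-(J-\frac12)s$. ∎

**Lemma 6.** *Every reported $v$ is a cut. Unless the epoch ends first, all searches of a window finish within it and produce arms that satisfy (4) in the next window.*

The proof is in Appendix B.2.

**Bounding Ref and Probe.** These terms are small because a phase has few epochs.

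**Lemma 7.** *Program (1) is always feasible, $\|f\|_1\le4T$, and a phase makes fewer than $U$ updates. In each phase, $\mathrm{Ref}+\mathrm{Probe}\le Us$.*

*Proof.* By Lemma 4 and (E2), the vector $\tilde\ell_E+2\gamma f/(D-\frac12)$ satisfies (1).

Any solution $h$ has $Zh\in[0,2r]^D$ and $\|Z(h-\tilde\ell_E)\|_\infty\le4\gamma$. By Lemma 1, on $K$ we have $h\le\tilde\ell_E+20\gamma f$ and $f+h\ge f/2$. So the new sum $f'=(1-40\gamma)(f+h)$ satisfies
$$f'\le f+\tilde\ell_E\ \text{ on }K,\qquad\|f'\|_1\le\|f\|_1+2|E| .$$
Initially $\|f\|_1\le3D$. Each preparatory update adds to $f$ a constant between $0$ and $rs$. Hence, during the first $U$ updates of a phase,
$$0\le f(q)\le3D+Urs+\sum_t\ell_t(q-y_t)\quad\text{for all }q\in K, \tag{7}$$
where the sum is over the closed epochs of the phase. Likewise $\|f\|_1\le3D+Urs+2T\le4T$.

Validity gives $\|g_i\|_1\le8T\|f\|_1\le32T^2$. By Hadamard's inequality, the log-determinant, which starts at $0$, is at most $D\ln(32T^2)$.

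Every update except possibly the last of the phase uses a cut or has $\|Zh\|_1\ge r/2$. By Lemma 2 it gains at least $1/(128D^2)$. Rescaling the frame loses at most $80D\gamma\le1/(256D^2)$. So there are at most $256D^3\ln(32T^2)+1<U$ updates.

Finally, (7) gives $\mathrm{Ref}\le3D+Urs$. Each epoch adds $\frac s{4D}\sum_i(X_{E,i}-\zeta_{E,i})\le rs/2$ to Probe. ∎

In particular, a phase has at most $U\Lambda N=J/4$ runs.

**Bounding Explore and Bet.** Lemma 5 handles case (a). The other cases have no windfalls, and hence a single phase.

**Lemma 8.** *In cases (b) and (c), $\mathrm{Explore}+\mathrm{Bet}\lesssim s$.*

*Proof. Case (b).* By Azuma's inequality (★), Bet differs from $\sum_{t,i}\nu_{t,i}X_{t,i}$ by an amount $\lesssim\sqrt T$. This sum equals $4rs\sum_{t,i}X_{t,i}$, taken over the episodes of all runs, minus the gamblers' net gain. By Lemma 4 the first part is at most $s$ per run.

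The initial stakes total at most $2D$, and all wealth stays positive. A winner holds at least $4\Lambda=2pW$, which pays the whole charge of its block.

It remains to bound the charge of a block $I$ with no winner. We have $|\kappa X_{t,i}|\le1/(2\sqrt W)$, and $\ln(1+y)\ge y-y^2$ for $|y|\le\frac12$. Therefore $\kappa|X_{I,i}|\le1+\ln(4\Lambda T)$ for all $i$. With Lemma 4 and (E1), this gives $\|Z\tilde\ell_I\|_\infty\lesssim\sqrt W/s+W/n$. By Lemma 1, (5) and (3), such blocks charge a run
$$\lesssim F\Big(\frac{\sqrt p}{s}+\frac1n\Big)\lesssim\frac{C^3T^{5/2}}{s^3}+\frac{C^2T}s\le2s .$$

*Case (c).* The proposals of one stretch that share a rate $p'$ occupy an interval. By Lemmas 1 and 4, their total charge is at most $10rp'f(\bar q)$, where $\bar q$ is their occupancy. The distinct rates in a stretch of $l$ proposals sum to at most $4l\Lambda^2NS/n$. By (5), a run is charged $\lesssim SF/n\lesssim SC^2T/s\le s$.

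In both cases we sum over at most $J/4$ runs. ∎

*Proof of Theorem 3.* Cases (b) and (c) follow from Lemmas 7 and 8.

In case (a), Lemmas 5 and 7 bound the contribution of any phase by $Us+2s\cdot J/4\le\frac34Js$. A phase that ends in a windfall contributes at most $\frac34Js-(J-\frac12)s<0$. Every phase but the last ends in a windfall. Hence $R_T\le Js+\sqrt{2T\Lambda}$. ∎

Case (c) applies to tabular and linear MDPs, where the number of switches can be logarithmic in $T$ (Bai et al., 2019; Gao et al., 2021). It gives $\sqrt T$ regret there, with larger polynomial factors than specialized algorithms.

## 5 Lower Bounds

**Theorem 9.** *For all large $T$ and all $1\le C\le\sqrt T$, there are three classes of one-step MDPs with $d=3$ and the following properties. Each lower bound applies to the worst-case expected regret of every algorithm.*

- ***I.*** *There is a full-information $O(C)$-learner, but the bandit regret is $\Omega(C^{5/6}T^{7/12})$.*
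- ***II.*** *Features are observed and there is a full-information $O(C)$-learner, but the bandit regret is $\Omega(C^{7/8}T^{9/16})$.*
- ***III.*** *Features are observed and there is a fixed-loss $O(C)$-learner, but the regret is $\Omega(C^{3/4}T^{5/8})$ even with full information.*

*In all three classes, bandit regret $\tilde O(C\sqrt T)$ is achievable if $P$ is known, and also if the losses are i.i.d.*

These MDPs have $\mathrm{poly}(T)$ states and actions, so the theorem is consistent with the tabular bounds. We prove the lower bounds here and the positive claims in Appendix C. Notation introduced below is local to these two parts.

**The environments.** Put $\chi=T/C^2$ and choose the parameters as follows.

| Class | $H$ | $k$ | $\omega$ | $\tau$ | $A$ |
|---|---|---|---|---|---|
| I | $\lceil T\chi^{-1/2}\rceil$ | $\lceil\chi^{1/3}\rceil$ | $\chi^{-1/4}$ | $1$ | $\omega$ |
| II | $\lceil T\chi^{-3/8}\rceil$ | $\lceil\chi^{1/4}\rceil$ | $\chi^{-5/16}$ | $\chi^{-3/16}$ | $\tau$ |
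| III | $\lceil T\chi^{-1/4}\rceil$ | $1$ | $1$ | $1$ | $1$ |

Let $L=Hk$ and $\varepsilon=C/\sqrt L\le1$. The actions are $+$, $-$, and the pairs in $[L+1]\times[T^3]$.

An environment is a lock. For each $j$ it designates one pair $(j,\cdot)$ as *key $j$*, and key $1$ is public. Playing key $j\le L$ leads to a state that displays key $j+1$. Key $L+1$ is the *prize*, and the next state shows whether it was played. The first $L$ keys are divided into $H$ *stages* of $k$ consecutive keys.

Every action has a *tilt* $\theta$. The actions $\pm$ have tilt $\pm1$. The keys of a stage share an unknown tilt in $\{\pm1\}$. All other actions, including the prize, have tilt $0$. The next state also displays a random sign $o$ with mean $\theta\omega/\tau$, and
$$\hat\phi=(-\varepsilon\,\mathbb I\{\text{prize}\},\ \tau o,\ 1).$$
In classes II and III, $\phi=\hat\phi$. In class I, $\phi$ is the mean of $\hat\phi$ given the action. In all cases $|\phi_2|\le A$, and $K$ is the triangle with vertices $(0,\pm\omega,1)$ and $(-\varepsilon,0,1)$.

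**The adversary.** Draw the secret keys and the tilts independently and uniformly. We analyze a modified process in which any attempt at a key not yet displayed is treated as wrong. Undisplayed keys remain uniform in that process. It therefore agrees with the true process except with probability $T^{-2}$, which changes the expected regret by $O(1/T)$. We also tell the learner the tilt of a stage once its last key has been played.

The *current stage* is the first one not yet completed. Let $\theta^*$ be its tilt, and let $\bar\theta_t$ be the learner's posterior mean of $\theta^*$ before episode $t$. The adversary can compute $\bar\theta_t$, which is $0$ when the stage begins. The stage becomes *exposed* once $|\bar\theta_t|\ge\frac12$.

Put $\kappa=\sqrt{H/T}/(60A)\le\sqrt2/60$. While there is an unexposed current stage, let
$$\beta_t=\kappa(\theta^*-\bar\theta_t),$$
and let $\beta_t=0$ otherwise. Draw independent noise $c_t$ with density $g(x)=4\cos^2(2\pi x)$ on $[-\frac14,\frac14]$. The loss is $\ell_t=(\frac14,\beta_t,c_t)$ in classes I and II, and $\ell_t=(\frac14,\beta_t+c_t,0)$ in class III.

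**Exploration is costly.** Call an episode *early* if it plays a key of the current stage while that stage is unexposed. Let $\mathcal N$ be the number of early episodes.

Given the learner's information and action, the second coordinate contributes expected loss $\kappa\omega(1-\bar\theta_t^2)\ge\frac34\kappa\omega$ in an early episode. In any other episode it contributes zero: either $\beta_t=0$, or the tilt is known and $\beta_t$ has conditional mean zero. Comparing with the prize gives
$$\mathbb ER_T\ge\tfrac14\varepsilon T\,\Pr[\text{the prize key is never displayed}]+\tfrac34\kappa\omega\,\mathbb E\mathcal N. \tag{8}$$

**Few stages are exposed.** Fix the past and the action, with the current stage unexposed. Let $\pi_\pm$ be the probabilities of $\theta^*=\pm1$. Let $p_\pm$ be the corresponding densities of the episode's observation, and let $\bar p=\pi_+p_++\pi_-p_-$.

By Bayes' rule, the posterior mean changes by $2\pi_+\pi_-(p_+-p_-)/\bar p$. By Cauchy–Schwarz, $\bar p\ge\pi_+\pi_-(\sqrt{p_+}+\sqrt{p_-})^2$. So the change has mean zero and second moment at most
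$$\mathsf h^2=\int(\sqrt{p_+}-\sqrt{p_-})^2 .$$
Displayed keys are independent of $\theta^*$. Thus $\mathsf h^2$ is at most its value for the sign $o$, plus its largest value for the loss feedback given $o$.

- The sign contributes at most $2(\omega/\tau)^2\le4/k$ in an early episode, and zero otherwise.
- The two laws of the feedback ($Y_t$, or $\ell_{t,2}$ in class III) are translates of $g$ at distance at most $2\kappa A$. Since $\int((\sqrt g)')^2=4\pi^2<40$, they contribute at most $160\kappa^2A^2\le H/(16T)$.

Freeze the posterior mean of each stage at exposure, or at completion just before the tilt is disclosed. Martingale increments are orthogonal, so the expected sum of the squared final values is at most $H/16+4\mathbb E\mathcal N/k$. The expected number of exposed stages is at most four times this.

A stage completed without exposure contains at least $k$ early episodes. Therefore
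$$H\,\Pr[\text{the prize key is displayed}]\le H/4+17\,\mathbb E\mathcal N/k .$$
Either this probability is at most $\frac12$, or $\mathbb E\mathcal N\ge L/68$. By (8),
$$\mathbb ER_T=\Omega\big(\min\{\varepsilon T,\ \kappa\omega L\}\big).$$
Both terms have order $T\chi^{-5/12}$ in class I, $T\chi^{-7/16}$ in class II, and $T\chi^{-3/8}$ in class III. These are the claimed rates. Some environment attains at least the average, which proves the lower bounds. ∎

## 6 Conclusion

Bandit feedback is not free in general when the transition is unknown and the adversary is adaptive. In the worst case, a $\sqrt T$ guarantee becomes $T^{7/12}$ if it was proved for full information, and $T^{5/8}$ if it was proved for a fixed loss. Both rates are tight in $T$ and in the constant $C$, up to logarithms.

Two questions remain. For observed features, we only place the first exponent between $9/16$ and $7/12$. Our polynomial dependence on $d$ is also large, and we have not optimized it.

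## A Omitted Details for the Algorithm

*Proof of Lemma 1.* Write $h=\sum_i\delta_ig_i$, $a=Zh$ and $\bar\delta=\sum_i\delta_i$. Then $a_i=\bar\delta-\delta_i/2$, so
$$\bar\delta=\frac{\sum_ia_i}{D-1/2},\qquad\delta_i=2(\bar\delta-a_i). \tag{9}$$
Since $D\ge2$, this gives $|\delta_i|\le5\|a\|_\infty$. The claim follows because every $g_i$ is nonnegative on $K$. ∎

*Proof of Lemma 2.* We have $|\delta_i|+|c_i|\le12r<\frac12$. So the new vectors are nonnegative combinations of valid ones, and their sum is $f+h$. The determinant is multiplied by
$$(1+\delta_j)\prod_{i\ne j}(1+\delta_i-c_i)>0.$$
With $\Theta=c_j-\sum_ic_i$, the logarithm of this factor is at least
$$\Big(\bar\delta-2\sum_i\delta_i^2\Big)+\Big(\Theta-2\sum_ic_i^2\Big).$$

By (9), $\bar\delta\ge\|a\|_1/D$ and $\sum_i\delta_i^2=4\|a\|_2^2-4(D-1)\bar\delta^2\le8r\|a\|_1$. So the first bracket is at least $\|a\|_1/(2D)$.

The second bracket vanishes if $v=0$. Otherwise $v$ is positive on $K$, so $c_j>0$. Since $v(z_i)\le0$ for some $i$, we have $\sum_kc_k\le c_j/2$, that is, $\Theta\ge c_j/2$. Hence
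$$2r=\sum_i|c_i|\le2Dc_j-\sum_ic_i=(2D-1)c_j+\Theta\le4D\Theta .$$
The second bracket is therefore at least $r/(2D)-8r^2=1/(128D^2)$. ∎

## B Omitted Details for the Analysis

### B.1 Probability of the Good Event

All processes are stopped if the algorithm gives up or the induction hypothesis fails. There are at most $T$ epochs, $T$ runs and $T$ blocks.

Events (E1), (E5) and the two deviation bounds in (E4) follow from the maximal Azuma–Hoeffding inequality. Each instance fails with probability at most $2e^{-\Lambda}$. For (E4), note that $\psi_j$ does not depend on $\hat\phi_j$, because $X_t=0$ when a proposal is executed.

For (E2), let $\Omega_t=\sum_ie^{-\eta a_{t,i}}$. The reference weights give $\sum_ie^{-\eta a_{t-1,i}}\mathbb E_tX_{t,i}=0$. Since $|\eta X_{t,i}|\le\sqrt{\Lambda/T}\le1$, it follows that $\mathbb E_t\Omega_t\le(1+\Lambda/T)\Omega_{t-1}$. By Ville's inequality, $\Omega_t\le De^{2\Lambda}$ throughout an epoch, except with probability $e^{-\Lambda}$. In that case
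$$a_{t,i}\ge-3\Lambda/\eta=-12D\sqrt{T\Lambda}/s\ge-\gamma.$$

For (E3), a block fails with probability at most $(1-p)^{\lfloor2\Lambda/p\rfloor}\le e^{-\Lambda}$.

For the regret bound in (E4), consider case (a) first. Nothing else depends on the pending proposal until it is executed. So the base learner faces a legitimate adaptive adversary, which plays zero losses once the run stops or is interrupted. In cases (b) and (c), the regret of a prefix is at most that of its continuation to $m$ steps, because all terms are nonnegative. In every case the regret is at most $3C\sqrt m\le\xi$, except with probability $T^{-3}$.

The total failure probability is $O(DT^2)e^{-\Lambda}+T^{-2}\le1/T$.

### B.2 Proof of Lemma 6

*Cuts.* Suppose a run reports $v$ at step $j$. Then $u(\Phi_j)\ge-\xi$. By the stopping rule, either $w(\Phi_j)\ge2JM$ and $\Psi_j>-JM$, or else $\Psi_j\ge M$ and, by (E4), $w(\Phi_j)\ge-\xi$. In both cases $(u+w)(\Phi_j)+\Psi_j\ge M-2\xi$.

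By (E4), passing to occupancies loses at most $3\xi$, and the base learner's regret is at most $\xi$. So for all $q\in K$,
$$j(u+w)(q)+\sum_{k\le j}\psi_k(q)\ge M-6\xi=M/2 .$$
Part 2 of Lemma 5, which is trivial when the hedges vanish, gives $v\ge M/4$ on $K$. Also $\|v\|_1\le2m+\frac M4(4T+1)\le8T\cdot\frac M4$. Hence $v$ is valid and nonzero. Finally, $v(b)=j(u(b)+w(b))\le0$.

*Time.* In cases (a) and (b), (E3) shows that a run lasts at most $mW=n/N$ episodes. In case (c), the proposals of one stretch that share a rate take at most $n/(\Lambda NS)$ episodes, and a run has at most $\Lambda S$ such groups. So the at most $N$ runs fit in the window.

*Accuracy.* By linear programming duality, the value of (2) is
$$\max\big\{-u(b):\ \|u\|_1\le1,\ u(\Phi^{(k)})\ge-\xi\text{ for all }k\big\}.$$
Suppose it exceeds $6\alpha$, and let $u^*$ attain it. Consider any $u=\frac12u^*+\frac\alpha4e_0+y$ with $\|y\|_1\le\alpha/4$. It satisfies $\|u\|_1\le1$ and $u(b)\le-2\alpha$. It also satisfies $u(\Phi^{(k)})\ge-\xi$, because $\|\Phi^{(k)}\|_\infty=e_0(\Phi^{(k)})$.

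The final ellipsoid therefore contains a ball of radius $\alpha/(4\sqrt D)$. This exceeds $e^{-\Lambda}$, since $\alpha\ge1/T$. But each central-cut step multiplies the volume by at most $e^{-1/(3D)}$ (Grötschel et al., 1988). So the final volume is at most that of a ball of radius $e^{-\Lambda}$, a contradiction.

Thus (2) has value at most $6\alpha$. Let $z$ be obtained from $\sum_kx_k\Phi^{(k)}$ by replacing each $\hat\phi_j$ by $\bar q_j$. By (E4), $\|z-b\|_\infty\le6\alpha$. The occupancy $q$ of the new arm satisfies $z=e_0(z)\,q$, so $\|q-z\|_\infty=|1-e_0(z)|\le6\alpha$. Hence
$$\|q-b\|_\infty\le12\alpha=\frac{\gamma\sigma}{2\Lambda\cdot2n},$$
which is (4) for the next window. ∎

## C The Positive Claims of Theorem 9

**Fixed known loss.** Let the loss be $(a,b,c)$. If $a\varepsilon\le|b|\omega$, the better of the actions $\pm$ is optimal, so play it. Otherwise play the keys in order and then the prize. Each key costs regret at most $2\varepsilon$, so $R_m\le2\varepsilon\min\{m,L\}\le2C\sqrt m$.

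**Full information, classes I and II.** Run exponential weights on the three vertices of $K$. Its mixtures have regret $O(\sqrt m)$ on every loss sequence. Let $x_t$ be the weight of the prize.

Until the prize key is displayed, replace the prize by an equal mixture of two policies. The first plays the next unplayed key. The second mixes the actions $\pm$ with mean tilt $h_t\in[-1,1]$. The extra loss in episode $t$ is at most
$$x_t\varepsilon+\tfrac\omega2\,x_t\ell_{t,2}\,(h_t+\theta^*).$$

Choose $h_t$ by projected gradient descent on the losses $h\mapsto x_t\ell_{t,2}h$, with step size $\sqrt{H/m}$, restarted at $0$ in each stage. Its total regret against the stagewise comparators $-\theta^*$ is at most $\sqrt{Hm}$. Since $\omega\sqrt H\le\sqrt2C$, the second terms sum to at most $C\sqrt m$.

Each of these episodes plays a new key with probability $x_t/2$. So $\exp(\frac14\sum_tx_t-\#\{\text{new keys played}\})$ is a supermartingale. With probability at least $1-T^{-3}$, these episodes have $\sum_tx_t\le4L+12\ln T\le16L$. The first terms then sum to at most $\varepsilon\min\{m,16L\}\le4C\sqrt m$.

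**Known transition.** The three vertices of $K$ are known actions, so this is a three-armed adversarial bandit.

**I.i.d. losses.** Let the mean loss be $(a,b,c)$. Up to $\tilde O(\sqrt T)$, it suffices to compete with the best action for the mean.

Alternate the actions $\pm$ for up to $\lceil\varepsilon^{-2}\rceil$ pairs of episodes, keeping Hoeffding intervals for $b\omega$. If they certify $|b|\omega>\varepsilon$, commit to the better sign, which is optimal. Until then, $|b|\omega\le\varepsilon+\tilde O(i^{-1/2})$ at the $i$-th pair, so this step costs $\tilde O(1/\varepsilon)=\tilde O(\sqrt T)$.

If no certificate is found, every action has regret $\tilde O(\varepsilon)$. Play all the keys, at cost $\tilde O(L\varepsilon)=\tilde O(C\sqrt T)$, and then run a three-armed bandit algorithm. ∎
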